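# From Critics to Actors: Sharp Limits on Compositional Generalization with Bounded Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Manipulation agents are often trained on a few objects and deployed on many. Haramati, Daniel and Tamar (2024) proved that accurate DeepSets and self-attention critics remain accurate when objects are added, and suggested that a policy trained on such a critic inherits this property. We determine how much it can inherit. We assume actions in $[0,1]^d$ with $d\ge3$, and an optimal Q-function of their form with bounded attention weights and Lipschitz dependence on the action. We construct two tasks with the same optimal actions on all scenes of at most $M$ objects. With $M+k$ objects, every actor suffers in one of them a normalized one-step loss of order at least

$$\frac{m^{1/2-1/d}}{M}+\Big(\frac{m}{M^2}\Big)^{1/2+1/(d+2)},\qquad m=\min\{k,M\}.$$

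For DeepSets the rate is the first term alone. Both rates are optimal among stochastic actors: any actor that is optimal on $M$ objects attains them when shown a suitably randomized sub-scene, selected without access to the critic. The second term arises because self-attention can detect that a small scene is unusually well balanced.

## 1 Introduction

Entity-centric Reinforcement Learning (RL) represents a scene as a set of objects and processes it with a permutation-invariant network. Such a network accepts any number of objects, so an agent can be trained where the problem is small and used where it is large. Success at this transfer is called *compositional generalization*.

Haramati et al. (2024) gave a guarantee for Q-functions. If the optimal Q-function and its approximation both have a DeepSets or self-attention structure, suitable accuracy on at most $M$ objects implies accuracy on $M+k$ objects, for $k<M$. In particular, zero training error gives zero test error. Their Appendix F infers that a policy which maximizes the Q-function on small scenes should also do well on larger ones.

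This last step matters because an actor-critic agent deploys its actor. The actor's objective asks only for a best action in each training scene. An action that is second best in every small scene may be the best one in a large scene.

Our main contribution is to determine the resulting loss up to constants, for bounded attention weights and Lipschitz dependence on an action of dimension $d\ge3$. The lower bounds hold for every actor architecture. The matching upper bounds use a stochastic actor. For the three-dimensional actions of Haramati et al., the normalized one-step loss of a perfectly trained actor is as follows.

| Optimal Q-function | $k\le M$ added objects | $k\ge M$ added objects |
|---|---|---|
| DeepSets | $\Theta(k^{1/6}/M)$ | $\Theta(M^{-5/6})$ |
| Self-attention, bounded weights | $\Theta\big(k^{1/6}/M+(k/M^2)^{7/10}\big)$ | $\Theta(M^{-7/10})$ |
| Self-attention, unbounded weights | $\Omega(k/M)$ | $\Theta(1)$ |

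Thus no guarantee for actors can be proportional to the training error. The same examples show that the guarantee for critics fails if accuracy is required only near the greedy actions.

## 2 Related Work

**Generalization to More Objects:** Zhou et al. (2022) and Mambelli et al. (2022) study this transfer empirically. Haramati et al. (2024) introduce the setting that we use, and theirs is the closest work to ours.

**Length Generalization:** Ahuja and Mansouri (2024), Izzo et al. (2025) and Henry et al. (2026) give conditions under which networks that agree on short inputs agree on long ones. They assume agreement of the networks' outputs. We assume agreement only of the maximizers over actions.

**Decisions by Small Groups:** A DeepSets Q-function is a utilitarian welfare function in which objects act as voters. Caragiannis et al. (2024) analyze the decisions of random panels, and Goel et al. (2025) obtain tight rates when small groups compare pairs of alternatives. The idea of a good alternative that no small group selects appears in this literature (Fain et al., 2017; see Example 1 of Goel et al.). Our lower bounds adapt it to Lipschitz functions in a fixed dimension.

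**Discrepancy and Coresets:** Discrepancy methods give coresets that improve on sampling (Karnin and Liberty, 2019), including for attention (Kochetkova et al., 2025; Liberty et al., 2026). Attention coresets compress the keys and values. A sub-scene also changes the queries, which is the source of our second term. Kokot and Luedtke (2025) use second-order expansions to build coresets for smooth divergences. Harshaw et al. (2024) study a related tradeoff between balance and robustness in experimental design.

**Techniques:** Our DeepSets rate rests on classical tools: Hadamard lower bounds (Spencer, 1985), bit-by-bit rounding (Lovász et al., 1986), and partial coloring with chaining (Matoušek, 1995). For self-attention we add a construction that detects balance, and a second-order analysis of the random walk of Lovett and Meka (2015).

## 3 Background

**Multi-object Tasks:** A *scene* is a tuple $S=(s_1,\dots,s_N)$ of object states from a countable set, with repetitions allowed. A *task* specifies, for each $N$, a Markov decision process on $N$-object scenes. Actions lie in $\mathcal A=[0,1]^d$, equipped with the maximum norm. Rewards lie in $[0,1]$, episodes may terminate, and the discount is $\gamma$. We write $H=1/(1-\gamma)$ and $q=Q^*/H$.

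An *actor* $\pi$ is a stationary policy, possibly stochastic. Its normalized one-step loss is

$$\operatorname{gap}_q(S,\pi)=\max_a q(S,a)-\mathbb E_{a\sim\pi(S)}\,q(S,a).$$

**Generalization of Critics:** Haramati et al. consider Q-functions of the form

$$q(S,a)=\frac1N\sum_{i=1}^N\frac{\sum_{j=1}^N\alpha(s_i,s_j,a)\,v(s_j,a)}{\sum_{j=1}^N\alpha(s_i,s_j,a)},\qquad \alpha>0.\tag{1}$$

Their Theorem 2 assumes an approximation of $Q^*$ with the same form, value error below $\varepsilon$, and normalized attention error below $\delta$. These bounds must hold for all actions and all scenes of at most $M$ objects. For $k<M$, the error on $M+k$ objects is then at most $3\varepsilon+(3(M+k)+2)H\delta$. Constant $\alpha$ gives the *DeepSets* case, where their Theorem 4 bounds the error by $\varepsilon$ at every size.

## 4 Method

We describe three ideas informally and then state the results. Appendices A and B contain the proofs.

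### 4.1 Hiding an Action

Fix a large scene $S$. Suppose that some statistics all vanish on $S$, while on every small scene at least one of them exceeds $\Delta$. Assign each statistic an action whose value it determines. An extra action of constant value $\Delta/2$ is then never optimal in training, but it is optimal on $S$. The optimal training behavior does not reveal its location.

The Lipschitz condition limits this construction. Fitting $D$ statistics into $\mathcal A$ forces their amplitudes down to about $D^{-1/d}$.

### 4.2 Detecting a Balanced Scene

Give the objects unit vectors $\phi_j$ in dimension $D$, with pairwise inner products $O(D^{-1/2})$. A scene of $M$ distinct objects satisfies

$$\Big\|\sum_j\phi_j\Big\|^2=M+\sum_{i\ne j}\langle\phi_i,\phi_j\rangle.$$

If the left side exceeds $M/2$, a linear statistic detects the imbalance and gains about $D^{-1/d}M^{-1/2}$. Otherwise the pairwise sum is at most $-M/2$. Self-attention can amplify this sum by $\sqrt D$ with bounded weights, and gains about $\sqrt D/M$. Equating the two gains gives $M^{-1/2-1/(d+2)}$.

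### 4.3 Selecting a Sub-scene

For any mixture of Q-functions, we find a sub-scene that nearly preserves the mixture at every action. Controlling $D$ linear statistics creates a second-order bias of about $\sqrt D/M$, matching the cost above. The minimax theorem then gives one distribution over sub-scenes that works for all Q-functions in the class.

### 4.4 Compositional Generalization of Actors

Fix $d\ge3$ and $\kappa\ge2$. The positive constants $c,C$ depend only on $d$ and $\kappa$, and may change from line to line.

**Assumption 1.** For every $N$, the function $q$ has the form (1), where $v\in[0,1]$ and $\alpha\in[1,\kappa]$ are both 1-Lipschitz in $a$.

Let $\mathcal C_{SA}$ be this class and $\mathcal C_{DS}$ its subclass with constant $\alpha$. Throughout, $M\ge2$, $k\ge1$, $m=\min\{k,M\}$, and

$$\rho_{DS}=\frac{m^{1/2-1/d}}{M},\qquad \rho_2=\Big(\frac m{M^2}\Big)^{1/2+1/(d+2)},\qquad \rho_{SA}=\rho_{DS}+\rho_2 .$$

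The term $\rho_2$ dominates once $k\ge M^{d/(d+1)}$.

The first result limits what optimality on small scenes can imply.

**Theorem 2.** *Let $X\in\{DS,SA\}$. There are two tasks on a finite object state space, with $q_1,q_2\in\mathcal C_X$ sharing the same $\alpha$, and a scene $S$ of $M+k$ objects, such that:*

1. *On every scene of at most $M$ objects, the tasks have the same optimal actions, all with first coordinate $a_1\le5/8$. On these scenes their rewards, transitions and Q-values agree whenever $a_1\le7/8$.*
2. *For every actor $\pi$, one of the two tasks has*

$$\operatorname{gap}_q(S,\pi)\ge c\rho_X,\qquad V^*(S)-V^\pi(S)\ge cH\min\{1,H\rho_X\}.$$

An actor that is optimal on the small scenes of one task is therefore optimal on those of both, and it incurs this loss in one of them. The next result shows that the bound is tight.

**Theorem 3.** *Let $X\in\{DS,SA\}$ and let $\pi$ be an actor on $M$-object scenes. There is an actor $\tilde\pi$ on larger scenes that draws a random $M$-object sub-scene $T$ and plays $\pi(T)$. The distribution of $T$ depends only on $\pi$, the scene and the class. For every task with $q\in\mathcal C_X$ in which $\pi$ has gap at most $\varepsilon$ on all $M$-object scenes, and every scene $S$ of $M+k$ objects,*

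$$\operatorname{gap}_q(S,\tilde\pi)\le\varepsilon+C\rho_X,\qquad V^*(S)-V^{\tilde\pi}(S)\le H\min\{1,H(\varepsilon+C\rho_X)\}.$$

Haramati et al. do not bound the attention weights. For actors, the bound cannot be dropped.

**Proposition 4.** *If Assumption 1 is relaxed to allow $\alpha\in[1,M+k-1]$, the conclusions of Theorem 2 hold with $m/M$ in place of $\rho_X$.*

The rates $\rho_X$ also govern critics that are accurate only at their greedy actions.

**Corollary 5.** *Let $q,\hat q\in\mathcal C_X$. If $|\max_aq-\max_a\hat q|\le\varepsilon$ on all $M$-object scenes, this difference is at most $\varepsilon+C\rho_X$ on $M+k$ objects. It can be at least $c\rho_X$ even when $q$ and $\hat q$ share their attention weights and, on all scenes of at most $M$ objects, have the same greedy actions and agree within distance $1/4$ of those actions.*

## 5 Conclusion and Future Work

Under Assumption 1 with $d\ge3$, we found the worst-case cost of transferring a stochastic actor to more objects. It is positive even after perfect training, and self-attention has a different exponent from DeepSets. The guarantees of Haramati et al. still apply to an agent that maximizes, at test time, a critic satisfying their hypotheses for all actions.

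**Limitations:** Our tasks are worst-case constructions, and the constants give no numerical prediction at $M=3$. Theorem 2 concerns what follows from optimality on small scenes. It does not rule out algorithms that exploit further information about the task. Theorem 3 is an existence result and provides no efficient sampler.

**Future work:** We leave open whether deterministic actors attain the same rates, whether the sub-scene can be sampled efficiently, and what the sharp rates are for $d\le2$.

## Appendix A: Lower Bounds

In both appendices $N=M+k$. Here the object state space is finite, and we call its elements *types*. We write $\mu$ for the type frequencies of $S$ and $\nu$ for those of a scene $T$.

A *linear test* is a function $t(T)=\sum_j\nu_jw_j$ with $|w_j|\le1$. An *attention test* is a function

$$t(T)=\sum_i\nu_i\frac{\sum_j\nu_j\beta_{ij}w_j}{\sum_j\nu_j\beta_{ij}},\qquad |w_j|\le1,\quad \beta_{ij}\in[5/4,7/4].$$

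A *$\Delta$-separating system* for $S$ consists of finitely many linear tests $t_1,t_2,\dots$ with positive weights satisfying $\sum_{l\ge1}r_l^d\le1$, and optionally one attention test $t_0$ with weight $r_0=1$. Every test must vanish on $S$, and

$$\max_l r_l\,t_l(T)\ge\Delta>0\qquad\text{for every scene $T$ with }1\le|T|\le M.$$

Necessarily $\Delta\le1$.

### A.1 Lemmas

We first turn a separating system into a pair of tasks.

**Lemma 6.** *Given a $\Delta$-separating system, the conclusions of Theorem 2 hold with $\Delta$ in place of $\rho_X$ and with $q_1,q_2\in\mathcal C_{SA}$. If the system has no attention test, then $q_1,q_2\in\mathcal C_{DS}$.*

*Proof.* For $l\ge1$, choose a power of two $\sigma_l\in(r_l/2,r_l]$. Cubes of side $\sigma_l/4$ fit into $[0,1/4]^d$ with disjoint interiors. Indeed, place them on the dyadic grid in decreasing order of size, using $\sum_l\sigma_l^d\le1$. Assign the cube $[1/2,5/8]^d$ to $t_0$.

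Let $\psi_l(a)$ be the distance from $a$ to the complement in $\mathbb R^d$ of the $l$th cube. Its maximum lies in $[r_l/16,1/8]$. Define $\psi'_1,\psi'_2$ in the same way from the cubes $[7/8,1]^d$ and $[7/8,1]\times[0,1/8]^{d-1}$. Each has maximum $1/16$.

Let $\chi$ equal $0$ on $[0,1/4]$ and $1$ on $[1/2,1]$, and be linear in between. Write $w_{l,j}$ for the coefficients of $t_l$. For $b\in\{1,2\}$ set

$$\alpha(i,j,a)=\tfrac32+\chi(a_1)\big(\beta_{ij}-\tfrac32\big),\qquad v_b(j,a)=\tfrac12+\sum_l\psi_l(a)w_{l,j}+\tfrac\Delta2\psi'_b(a).$$

If there is no attention test, take $\beta\equiv3/2$. The cubes have disjoint interiors, so Assumption 1 holds, with $v_b\in[3/8,5/8]$. Formula (1) gives

$$q_b(T,a)=\tfrac12+\sum_l\psi_l(a)t_l(T)+\tfrac\Delta2\psi'_b(a).\tag{2}$$

Let $q_b^{\max}(T)=\max_aq_b(T,a)$. In task $b$, action $a$ in scene $T$ earns reward $q_b(T,a)$. The scene stays unchanged with probability $q_b(T,a)/q_b^{\max}(T)$, and otherwise the episode ends. Since $1+\gamma H=H$, the function $Hq_b$ solves the Bellman optimality equation. Hence $Q^*=Hq_b$.

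If $|T|\le M$, then $q_b^{\max}(T)\ge1/2+\Delta/16$. Actions with $a_1>5/8$ have value at most $1/2+\Delta/32$, and $q_1=q_2$ wherever $a_1\le7/8$. This proves part 1.

On $S$, we have $q_b(S,a)=1/2+\Delta\psi'_b(a)/2$. Since $\psi'_1+\psi'_2\le1/16$, the two gaps of any actor sum to at least $\Delta/32$. Thus some task $b$ has gap $g\ge\Delta/64$. With $\omega=q_b^{\max}(S)\ge1/2$,

$$V^*(S)-V^\pi(S)=H\omega-\frac{\omega-g}{1-\gamma(\omega-g)/\omega}=\frac{Hg}{1-\gamma+\gamma g/\omega}\ge\frac{H^2g}{1+2Hg}.$$

This is at least $\frac13H\min\{1,Hg\}$, which proves part 2. ∎

The next system uses the fact that object counts are integers.

**Lemma 7.** *Some $N$-object scene has a $(\rho_{DS}/48)$-separating system of linear tests.*

*Proof.* Divide the $N$ objects as evenly as possible among $n=\min\{N,2M\}$ types. Then $\mu_j\ge1/(2n)\ge1/(4M)$.

For each power of two $J$ with $m\le J<2n$, choose $J$ disjoint groups of types. If $J<n$, give each group $\lfloor n/J\rfloor$ types. For the unique $J\in[n,2n)$, use $n$ singletons and $J-n$ empty groups. Let $z^J\in\mathbb R^J$ have entries $\nu(G)-\mu(G)$, indexed by these groups $G$.

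For every row $\eta$ of a $J\times J$ Hadamard matrix, include the linear tests $\pm\frac12\langle\eta,z^J\rangle$. By orthogonality of the rows, one of these tests is at least $\|z^J\|_2/2$. Give them all the weight $r_J=\frac12m^{1/2-1/d}J^{-1/2}$. The weights are admissible because

$$\sum_J2Jr_J^d=2^{1-d}\sum_J(m/J)^{d/2-1}\le\frac{1/4}{1-2^{-1/2}}<1.$$

It suffices to find, for each $T$ with $|T|\le M$, a value of $J$ with $\|z^J\|_2\ge\sqrt J/(12M)$.

If at least $n/4$ types are absent from $T$, take $J\in[n,2n)$. Then $\|z^J\|_2\ge\sqrt{n/4}/(4M)\ge\sqrt J/(12M)$.

Otherwise $M\ge|T|>3n/4$. This forces $n=N$, so $\mu$ is uniform and $n'=N-|T|$ lies in $[k,N/4)$. Take the power of two $J\in[2n',4n')$, which satisfies $m\le J<n$. Each entry of $|T|z^J$ equals an integer plus

$$\lfloor N/J\rfloor\,n'/N\in\Big[\frac{n'}{2J},\frac{n'}J\Big]\subset\Big(\frac18,\frac12\Big].$$

Every entry of $z^J$ therefore has magnitude at least $1/(8M)$. ∎

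The last system implements the dichotomy of Section 4.2.

**Lemma 8.** *Some $N$-object scene has a $(10^{-6}\rho_2)$-separating system.*

*Proof.* Put $\tau=\sqrt m/M$ and $D_0=\tau^{-2d/(d+2)}$. Then

$$\rho_2=\tau D_0^{-1/d}=\tau^2\sqrt{D_0},\qquad \rho_2\le\tau\le m/M,\qquad D_0\ge\sqrt M.$$

By Bertrand's postulate there is an odd prime $D\in[2D_0,4D_0]$.

**The scene.** Give $\lfloor N/2\rfloor$ objects type $0$, so that $p=\mu_0\in[1/3,1/2]$. Divide the others as evenly as possible among types $1,\dots,n$, where $n=\min\{\lceil N/2\rceil,2M\}$. Let $u_j=\mu_j/(1-p)$ for $1\le j\le n$. Then $u$ is a probability vector with $u_j\ge1/(4M)$. For a scene $T$ define

$$z=\sum_{j=1}^n\nu_j(e_j-u)\in\mathbb R^n.$$

This vector is zero when $T=S$.

**The vectors.** Since $n\le D^2$, we can choose distinct pairs $(b_j,c_j)\in\mathbb Z_D^2$. We use the quadratic phases of Wootters and Fields (1989):

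$$\phi_j(y)=\exp\big(2\pi\mathrm i\,(b_jy^2+c_jy)/D\big),\qquad G_{ij}=\operatorname{Re}\frac1D\sum_{y\in\mathbb Z_D}\phi_i(y)\overline{\phi_j(y)}.$$

For $i\ne j$, the sum is zero if $b_i=b_j$. Otherwise it is a quadratic Gauss sum, of modulus $\sqrt D$. Since $G_{ii}=1$, the matrix $W=\sqrt D\,(G-I)$ has entries in $[-1,1]$. Writing $\hat z(y)=\sum_jz_j\phi_j(y)$, we have

$$z^\top Wz=\sqrt D\Big(\frac1D\sum_y|\hat z(y)|^2-\|z\|_2^2\Big).\tag{3}$$

**The tests.** Include $\pm(\nu_0-p)$ with weight $1/2$. Include the $4D$ tests $\pm\frac12\operatorname{Re}\hat z(y)$ and $\pm\frac12\operatorname{Im}\hat z(y)$ with weight $(8D)^{-1/d}$. These are linear tests that vanish on $S$, and their weights are admissible.

For $i,j\ge1$ let $\tilde W_{ij}=(e_i-u)^\top W(e_j-u)$, and let $\tilde W_{ij}=0$ if $i=0$ or $j=0$. Then $|\tilde W_{ij}|\le4$, $\tilde W\mu=0$, and $\nu^\top\tilde W\nu=z^\top Wz$. Define the attention test by $\beta_{ij}=\frac32(1+\tilde W_{ij}/24)$ and $w_j=\mathbf 1_{j=0}-p$. It equals

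$$t_0(T)=\sum_i\nu_i\frac{\nu_0}{1+(\tilde W\nu)_i/24}-p.$$

Thus $t_0(S)=0$. The inequality $1/(1+x)\ge1-x$ for $x>-1$ gives

$$t_0(T)\ge\nu_0-p-\frac{\nu_0}{24}\,z^\top Wz.\tag{4}$$

**Separation.** Let $|T|\le M$. If $|\nu_0-p|\ge2\cdot10^{-6}\rho_2$, one of the first two tests suffices. Assume otherwise. Then $\nu_0\in[1/4,3/4]$, and $T$ has at most $(1-p)M+m/4$ objects of nonzero type.

At least $m/4$ of the types $1,\dots,n$ are absent from $T$. This is clear if $n=2M$. Otherwise $n=(1-p)N$, and at least $(1-p)k-m/4\ge m/4$ types are absent. Each absent type has $|z_j|=(1-\nu_0)u_j\ge1/(16M)$. Hence $\|z\|_2\ge\tau/32$.

If $D^{-1}\sum_y|\hat z(y)|^2\ge\|z\|_2^2/2$, some $\hat z(y)$ has a real or imaginary part of magnitude at least $\|z\|_2/2$. The corresponding weighted test is at least

$$(32D_0)^{-1/d}\,\tau/128\ge\rho_2/512.$$

Otherwise (3) gives $z^\top Wz\le-\sqrt D\,\|z\|_2^2/2\le-\rho_2/2048$. By (4),

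$$t_0(T)\ge\Big(\frac1{4\cdot24\cdot2048}-2\cdot10^{-6}\Big)\rho_2\ge10^{-6}\rho_2.\qquad∎$$

### A.2 Proofs

*Proof of Theorem 2.* For $X=DS$, combine Lemmas 6 and 7. For $X=SA$, use Lemma 7 if $\rho_{DS}\ge\rho_2$ and Lemma 8 otherwise. The larger of the two rates is at least $\rho_{SA}/2$. ∎

*Proof of Proposition 4.* Let $S$ have one object of type $0$ and $N-1$ objects of type $1$. For all queries and actions, give these types attention weights $N-1$ and $1$. Let $\lambda(T)$ be the share of attention that goes to type $0$, so that $\lambda(S)=1/2$.

If $|T|\le M$, then either $\lambda(T)=0$ or

$$\lambda(T)-\frac12\ge\frac{N-1}{N+M-2}-\frac12=\frac{k}{2(2M+k-2)}\ge\frac m{6M}.$$

Repeat the construction of Lemma 6 with this $\alpha$ at every action. Use two cubes, of weight $1/2$ each, with coefficients $\pm(\mathbf 1_{j=0}-1/2)$. Then (2) holds with the tests $\pm(\lambda-1/2)$, and the rest of that proof applies with $\Delta=m/(12M)$. ∎

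## Appendix B: Upper Bounds

Let $K$ be a compact convex set. We call $f(x,a)$ *$(A,B)$-regular* on $K$ if it is twice differentiable in $x$ near $K$, it and these derivatives are jointly continuous in $(x,a)$, and on $K\times\mathcal A$

$$|\partial_jf|\le A,\qquad|\partial_jf(x,a)-\partial_jf(x,a')|\le A\|a-a'\|_\infty,\qquad|\partial_i\partial_jf|\le B.$$

### B.1 Lemmas

We first round half of the coordinates of a fractional vector. The parameter $D$ trades first-order error against second-order bias.

**Lemma 9.** *Let $\ell\ge16$, $1\le D\le\ell$ and $y\in[0,1]^\ell$. Let $f$ be $(A,B)$-regular, with $A>0$, on $K=\{y'\in[0,1]^\ell:\sum_jy'_j=\sum_jy_j\}$. Then some $y'\in K$ has at most $\ell/2$ fractional coordinates and satisfies*

$$\sup_a|f(y',a)-f(y,a)|\le C\big(A\sqrt\ell\,D^{-1/d}+B\ell\sqrt D\big).$$

*Proof.* For a dyadic cube $I\subset\mathcal A$ of side $2^{-s}$, call $s$ its level and let $a_I$ be its center. Put $g_I=f(\cdot,a_I)-f(\cdot,a_{\mathrm{parent}(I)})$, omitting the second term at level $0$. Then $\|\nabla g_I\|_2\le A\sqrt\ell\,2^{-s}$.

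Let $s_0\ge0$ be the least integer with $2^{s_0d}\ge D/32$. Fewer than $D/16$ cubes have level below $s_0$, and $2^{s_0d}\le2^dD$. Fix $s_1\ge s_0$ and consider only cubes of level at most $s_1$.

**The walk.** Take a large integer $t_*$ and let $\delta=2/\sqrt{t_*}$. Below, $o(1)$ refers to $t_*\to\infty$ with everything else fixed. Starting from $Y_0=y$ and $Z_I(0)=0$, set

$$Y_{t+1}=Y_t+\delta P_t\xi_t,\qquad Z_I(t+1)=Z_I(t)+\delta\langle\nabla g_I(Y_t),P_t\xi_t\rangle$$

for $t<t_*$. The $\xi_t$ are independent uniform sign vectors, and the projections $P_t$ are defined as follows.

A coordinate is *frozen* once it is within $\delta\sqrt\ell$ of $\{0,1\}$. Cubes of level below $s_0$ are frozen from the start. A cube of level $s\ge s_0$ is frozen once

$$|Z_I(t)|\ge\theta_s:=\Lambda(s-s_0+1)A\sqrt\ell\,2^{-s},$$

where $\Lambda$ is a constant chosen below. The matrix $P_t$ projects orthogonally onto the vectors that vanish on frozen coordinates, sum to zero, and are orthogonal to $\nabla g_I(Y_t)$ for all frozen $I$.

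Each step has length at most $\delta\sqrt\ell$, so the walk stays in $K$. Once $I$ is frozen, $Z_I$ stays constant. Hence $Z_I=0$ below level $s_0$, and $|Z_I|\le\theta_s+o(1)$ at level $s\ge s_0$.

**Few cubes freeze.** The martingale $Z_I$ has conditionally sub-Gaussian increments, with total variance proxy at most $4A^2\ell\,4^{-s}$. It reaches its threshold with probability at most $2\exp(-\Lambda^2(s-s_0+1)^2/8)$. Let $R$ be one plus the number of cubes that are ever frozen. For a large enough $\Lambda=\Lambda(d)$,

$$\mathbb ER\le1+\frac D{16}+2^{d+1}D\sum_{r\ge0}2^{rd}e^{-\Lambda^2(r+1)^2/8}\le1+\frac D8.$$

**Many coordinates freeze.** Let $\ell_*$ be the final number of unfrozen coordinates. Each coordinate of $Y_t$ is a martingale in $[0,1]$, so

$$\frac\ell4\ge\mathbb E\|Y_{t_*}-y\|_2^2=\delta^2\sum_t\mathbb E\operatorname{rank}P_t\ge4\,\mathbb E(\ell_*-R).$$

Thus $\mathbb E\ell_*\le\ell/16+1+D/8\le\ell/4$. By Markov's inequality, the event $\{\ell_*\le\ell/2,\ R\le5D\}$ has probability at least $1/4$.

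**The error.** Let $a$ be the center of a cube of level $s_1$. The functions $g_I$ over the cubes containing $a$ sum to $f(\cdot,a)$. Taylor's formula therefore gives

$$f(Y_{t_*},a)-f(y,a)=\sum_{I\ni a}Z_I(t_*)+\frac{\delta^2}2\sum_t\operatorname{tr}\big(P_t\nabla^2f(Y_t,a)\big)+\zeta_a.\tag{5}$$

Here $\zeta_a$ consists of $t_*$ Taylor remainders, each uniformly $o(\delta^2)$, and the deviations of the quadratic terms from their conditional means. Those deviations form a martingale of variance $O(t_*\delta^4)$. So $\zeta_a\to0$ in probability, simultaneously for the finitely many centers $a$.

The first sum in (5) has magnitude at most $\sum_{s\ge s_0}\theta_s+o(1)\le CA\sqrt\ell\,D^{-1/d}+o(1)$.

For the second sum, write $P_t=J_t-E_t$, where $J_t$ projects onto the unfrozen coordinates. Then $E_t$ is an orthogonal projection of rank at most $R$, and

$$|\operatorname{tr}(P_t\nabla^2f)|\le B\ell+\|E_t\|_F\|\nabla^2f\|_F\le B\ell(1+\sqrt R).$$

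On the event above, the second term of (5) has magnitude at most $2B\ell(1+\sqrt{5D})$.

Choose outcomes in this event with $\max_a|\zeta_a|\to0$, and take a limit point of $Y_{t_*}$. It lies in $K$, has at most $\ell/2$ fractional coordinates, and satisfies the claimed bound at all centers of level $s_1$. The constant does not depend on $s_1$. A further limit as $s_1\to\infty$ gives the bound for every $a$, by continuity. ∎

Repeated rounding produces a sub-scene.

**Lemma 10.** *Let $F$ be $(L,L)$-regular on the probability simplex of $\mathbb R^N$, with $L>0$. There is $T\subset\{1,\dots,N\}$ with $|T|=M$ and*

$$\sup_a|F(\mathbf 1_T/M,a)-F(\mathbf 1/N,a)|\le CL\rho_{SA}.$$

*If $F$ is linear in $x$, the bound improves to $CL\rho_{DS}$.*

*Proof.* Let $\Omega=\{x\in[0,1/M]^N:\sum_jx_j=1\}$, whose vertices are the vectors $\mathbf 1_T/M$. Dyadic convex combinations of vertices are dense in $\Omega$. At arbitrarily small cost, we may therefore replace $\mathbf 1/N$ by a point whose coordinates are multiples of $2^{-r_0}/M$ for some $r_0$.

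For $r=r_0-1,\dots,0$, put $h=2^{-r}/M$. We round from multiples of $h/2$ to multiples of $h$, staying in $\Omega$. A coordinate that needs rounding has $x_j\ge h/2$ and $1/M-x_j\ge h/2$. Since $\sum_jx_j=1$ and $\sum_j(1/M-x_j)=k/M$, there are at most $2m/(Mh)=2^{r+1}m$ such coordinates.

Write these coordinates as $x_j=h(n_j+y_j)$ with integer $n_j$ and $y_j\in[0,1]$. Then $\sum_jy_j$ is an integer. As a function of $y$, $F$ is $(Lh,Lh^2)$-regular.

Suppose that $\ell\ge16$ of the $y_j$ are fractional. Put $u=h\sqrt\ell$, so that $u^2\le2h\le1$. Apply Lemma 9 to these coordinates with $D=\min\{\ell,u^{-2d/(d+2)}\}$. This at least halves $\ell$, at cost at most

$$CL\Big(h\ell^{1/2-1/d}+(h^2\ell)^{1/2+1/(d+2)}\Big).$$

Both exponents of $\ell$ are positive, so the costs of repeated applications form a geometric sum. When fewer than 16 fractional coordinates remain, round them in any way that preserves their sum, at cost at most $16Lh$. Stage $r$ thus costs at most

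$$CL\Big(2^{-r(1/2+1/d)}\rho_{DS}+2^{-r(1/2+1/(d+2))}\rho_2\Big).$$

After stage $0$ the point is a vertex of $\Omega$, and summing over $r$ proves the first claim. If $F$ is linear, use $B=0$ and $D=\ell$, which removes the second term. ∎

Finally, we check that the functions of Assumption 1 are regular.

**Lemma 11.** *For $q\in\mathcal C_{SA}$ and a scene $S$, there is a $(C,C)$-regular function $F_q$ on the simplex with $F_q(\mathbf 1_T/|T|,a)=q(T,a)$ for every nonempty sub-scene $T$. If $q\in\mathcal C_{DS}$, then $F_q$ can be taken linear in $x$.*

*Proof.* Abbreviate $\alpha_{ij}=\alpha(s_i,s_j,a)$ and $v_j=v(s_j,a)$. In the DeepSets case, take $F_q=\sum_jx_jv_j$. In general, put

$$r_{ij}=\frac{\alpha_{ij}}{\sum_lx_l\alpha_{il}},\qquad f_i=\sum_jx_jr_{ij}v_j,\qquad F_q=\sum_ix_if_i.$$

On the simplex the denominators are at least $1$, so $r_{ij}\le\kappa$. Also $f_i\in[0,1]$. Differentiation gives

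$$\partial_jF_q=f_j+\sum_ix_ir_{ij}(v_j-f_i),$$

$$\partial_l\partial_jF_q=r_{jl}(v_l-f_j)+r_{lj}(v_j-f_l)-\sum_ix_ir_{ij}r_{il}(v_j+v_l-2f_i).$$

Both are bounded in terms of $\kappa$. The first is built from bounded Lipschitz functions of $a$ by convex combinations, products, and division by quantities at least $1$. Its Lipschitz constant is therefore bounded in terms of $\kappa$ as well. ∎

### B.2 Proofs

*Proof of Theorem 3.* Fix $S$. For $q\in\mathcal C_X$, let $b_q$ maximize $q(S,\cdot)$. For each $M$-object sub-scene $T$, define the excess loss

$$U_q(T)=q(S,b_q)-\mathbb E_{a\sim\pi(T)}\,q(S,a)-\operatorname{gap}_q(T,\pi).$$

Since $\max_aq(T,a)\ge q(T,b_q)$,

$$U_q(T)\le\mathbb E_{a\sim\pi(T)}\Big[\big(q(T,a)-q(T,b_q)\big)-\big(q(S,a)-q(S,b_q)\big)\Big].\tag{6}$$

Let $(\lambda_q)$ be a finitely supported probability distribution on $\mathcal C_X$. By Lemma 11, the function

$$F(x,a)=\sum_q\lambda_q\big(F_q(x,a)-F_q(x,b_q)\big)$$

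is $(C,C)$-regular, and it is linear in $x$ when $X=DS$. Lemma 10 and (6) give a sub-scene $T$ with $\sum_q\lambda_qU_q(T)\le C\rho_X$.

There are finitely many sub-scenes, and the vectors $U_q$ are uniformly bounded. Apply the minimax theorem to their closed convex hull and the simplex of distributions over sub-scenes. It yields a distribution $P_S$ with

$$\mathbb E_{T\sim P_S}\,U_q(T)\le C\rho_X\qquad\text{for all }q\in\mathcal C_X.$$

Let $\tilde\pi(S)$ draw $T\sim P_S$ and play $\pi(T)$. Then

$$\operatorname{gap}_q(S,\tilde\pi)\le\mathbb E_{T\sim P_S}\operatorname{gap}_q(T,\pi)+C\rho_X\le\varepsilon+C\rho_X.$$

The return bound follows from $V^*\le H$ and the performance difference identity

$$V^*(S)-V^{\tilde\pi}(S)=H\,\mathbb E_{\tilde\pi}\sum_t\gamma^t\operatorname{gap}_q(S_t,\tilde\pi),$$

where the sum runs until termination. ∎

*Proof of Corollary 5.* Let $b$ maximize $q(S,\cdot)$. Apply Lemma 10 to $F_{\hat q}(x,a)-F_q(x,b)$ to obtain a sub-scene $T$, and let $a$ maximize $\hat q(T,\cdot)$. Then

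$$q(S,b)-\hat q(S,a)\le q(T,b)-\hat q(T,a)+C\rho_X\le\varepsilon+C\rho_X.$$

Exchanging $q$ and $\hat q$ completes the upper bound.

For the lower bound, take $q=q_1$ from the proof of Theorem 2, and obtain $\hat q$ by deleting the last term of (2). On scenes of at most $M$ objects, both have their greedy actions in $\{a_1\le5/8\}$, and they agree on $\{a_1\le7/8\}$. On $S$ their maxima differ by $\Delta/32\ge c\rho_X$. ∎
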